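# The threshold for superlinear convergence of projection methods for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a cutting-plane projection method for the split feasibility problem (SFP) with arbitrary closed convex sets $C$ and $Q\subseteq\mathbb R^m$. Its iterates converge whenever the usual merit function has a minimizer. If the SFP is solvable and a local Hölder error bound holds with every exponent less than one, they converge R-superlinearly in the number of projections. No Lipschitz error bound, smoothness or isolated solution is needed. For $m\ge3$, this condition on the error bound function is also necessary, even for randomized methods that use derivatives of the projections. For every normalized solvable SFP, the residual $\varepsilon$ is reached within $O\big(m\log(2m\kappa)+\sqrt{m\log(1/\varepsilon)}\big)$ projections, where $\kappa$ is the error bound constant at level $\varepsilon$. This order is optimal for $m\ge3$, $\kappa\ge8$ and sufficiently small $\varepsilon$. Work other than projections is not counted.

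**Keywords** Split feasibility problem · Projection operator · Error bound · Cutting plane · Superlinear convergence · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $Q\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $A:\mathcal H\to\mathbb R^m$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C\mid Ax\in Q\}.$$
Convergence rates are usually derived from an error bound at a solution $x^*$. For $\gamma\in(0,1]$, consider the condition

$(E_\gamma)$: there is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(Ax,Q)^\gamma$ for all $x\in C$ near $x^*$.

Byrne's CQ algorithm [2] converges linearly under Lipschitz error bounds, that is, for $\gamma=1$; see [3]. In [4], Qu, Wang and Xiu gave a globally convergent Newton projection method for $\mathcal H=\mathbb R^n$. They proved that it converges Q-superlinearly to a regular solution under four further assumptions, which concern the generated points and the generalized Jacobians of $P_Q$.

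Superlinear methods are also known for related problems. Pang [5] obtained multiple-term superlinear convergence for set intersection under a condition on the normal cones. Charisopoulos and Davis [6] treated sharp problems with a uniform semismoothness property. Bello-Cruz [7] proved quadratic convergence of a circumcenter method for sets with $C^2$ boundaries. All these hypotheses include or imply a Lipschitz error bound. Newton-type methods can be superlinear under certain Hölder error bounds [8], but that theory needs a differentiable mapping, which $P_Q$ is not in general.

Lipschitz error bounds already fail for the exponential cone, where a logarithmic factor appears [9]. In that situation Liu and Lourenço [10] obtained an almost linear rate for standard projection methods. The purpose of this paper is to determine which error bounds permit superlinear convergence for arbitrary convex sets, and at what cost. We give one algorithm, which uses neither Jacobians nor error bound constants, and prove the following.

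1. It converges whenever $\operatorname{dist}(Ax,Q)$ has a minimizer on $C$ (Theorem 3.4).
2. If $S\neq\emptyset$ and $(E_\gamma)$ holds at the limit for every $\gamma<1$, it converges R-superlinearly, with all projections counted (Theorem 4.2).
3. For $m\ge3$, no weaker error bound function allows any local method to converge superlinearly on all problems (Theorem 5.2).
4. If $\|A\|\le1$ and $\operatorname{dist}(x^0,S)\le1$, it satisfies the complexity bound in the abstract with no regularity assumption (Theorem 4.5). For $m\ge3$, $\kappa\ge8$ and small $\varepsilon$, this bound is optimal up to an absolute constant (Theorem 5.3).

For a solvable SFP, the hypotheses of [4, Theorem 4.5] imply $(E_1)$ and uniqueness of the solution (Proposition 4.3). In that case our method is also Q-superlinear. We prove no rate for inconsistent problems.

Several ingredients have earlier sources. Dual cutting planes were applied to intersection and projection problems in [11,12], and recovering a primal point from the cuts follows [13]. Serious and null steps come from bundle methods. Counting cuts with a convex body that always contains a small ball is an idea from contextual search; see [14]. Nested boxes in lower bounds go back to [15]. Our acceleration comes from reusing the same cuts after the iterate and the scale of the residual have changed.

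Section 2 collects the tools. Section 3 states the algorithm and proves global convergence. Section 4 derives the rates, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The merit function and some cutting-plane properties

Put $r(x)=\operatorname{dist}(Ax,Q)$, so that the merit function of [4] is $f=r^2/2$. Fix $x^0\in C$. Dividing $A$ and $Q$ by a constant does not change $S$, so we assume throughout that
$$\|A\|\le1,\qquad r(x^0)\le1.$$
In particular, $r(x)\le\operatorname{dist}(x,S)$. We write $\log$ for the logarithm to base 2 and $B$ for the closed Euclidean unit ball.

Let $K=C\times Q$, $M(x,y)=Ax-y$ and $z(x)=(x,P_Q(Ax))$. Both $M$ and $z(\cdot)$ are $\sqrt2$-Lipschitz, and
$$\|Mz(x)\|=r(x)\le\|M(x,y)\|\quad\text{for all }(x,y)\in K. \tag{2.1}$$
A *call* is one evaluation of $P_K$, that is, one projection onto $C$ and one onto $Q$. Every procedure below stops if it meets a point $z\in K$ with $Mz=0$, since the first component of $z$ then solves the SFP.

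For a convex body $U\subset\mathbb R^m$, let $w(U)$ be its volume and $\operatorname{cen}U$ its centroid. Alternatively, let them be the volume and the center of the largest ellipsoid inscribed in $U$, which can be found by convex programming. With either choice, $w$ is monotone under inclusion, and a homothety of ratio $\theta>0$ multiplies it by $\theta^m$.

**Proposition 2.1** ([16] for the first choice, [17] for the second) *For every nonconstant affine function $h$,*
$$w\big(U\cap\{h\ge h(\operatorname{cen}U)\}\big)\le0.85\,w(U).$$

**Lemma 2.2** *Let $h$ be affine, with $\bar h=\max_Uh>0$ and $h(\operatorname{cen}U)\le\bar h/(10m)$. Then $w(U\cap\{h\ge0\})\le0.95\,w(U)$.*

*Proof* Put $\theta=1/(10m)$ and let $\hat v$ maximize $h$ on $U$. The map $v\mapsto(1-\theta)v+\theta\hat v$ sends $U\cap\{h\ge0\}$ into $U\cap\{h\ge h(\operatorname{cen}U)\}$. Now use $(1-\theta)^m\ge0.9$ and Proposition 2.1. □

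The next lemma is a standard accuracy-certificate argument [13]. It will serve as a safeguard.

**Lemma 2.3** *Let $t\ge16$ be a power of 2, $z^0=z(x^0)$ and $F(z)=\frac12\|z-z^0\|^2+t\|Mz\|$. With at most $20m\log t$ calls, one can solve the SFP or find $a\in K$ with $F(a)\le\inf_KF+1/t$.*

*Proof* Put $N=20m\log t$, $p_0=z^0$ and $U_1=B$. For $i=1,\dots,N$, let
$$u_i=\operatorname{cen}U_i,\qquad p_i=P_K(z^0-tM^*u_i),\qquad U_{i+1}=U_i\cap\{h_i\ge h_i(u_i)\},$$
where $h_i(v)=\frac12\|p_i-z^0\|^2+t\langle v,Mp_i\rangle$ for $i\ge0$. We may assume that all $Mp_i\ne0$.

For $i\ge1$, the point $p_i$ minimizes $\frac12\|p-z^0\|^2+t\langle u_i,Mp\rangle$ on $K$. Hence $h_i(u_i)\le\inf_KF$. On $B$ we have $h_0\le t$, and also $h_i\ge-t-t^2$, because $\|Mp_i\|\le1+\sqrt2\|p_i-z^0\|$.

Let $\lambda$ minimize $\frac12\sum_{i=0}^N\lambda_i\|p_i-z^0\|^2+t\|\sum_{i=0}^N\lambda_iMp_i\|$ on the unit simplex. Call the minimum $\hat h$ and put $a=\sum\lambda_ip_i$. Convexity gives $F(a)\le\hat h$. By the minimax theorem, $\hat h=\min_ih_i(\hat v)\le t$ for some $\hat v\in B$.

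Let $\theta=t^{-4}$. Since $0.85^5<1/2$, Proposition 2.1 gives $w(U_{N+1})<\theta^mw(B)$. Thus some point $(1-\theta)\hat v+\theta v$ with $v\in B$ violates one of the cuts. Therefore
$$(1-\theta)\hat h-\theta(t+t^2)<\inf\nolimits_KF,$$
and so $\hat h<\inf_KF+\theta(2t+t^2)\le\inf_KF+1/t$. □

## 3 The algorithm and its global convergence

The algorithm runs in stages $s=1,2,\dots$ with parameters $\Gamma_s=2^{2^s}$. Thus $\Gamma_1=4$ and $\Gamma_{s+1}=\Gamma_s^2$.

**Algorithm 3.1**

*Step 0.* Set $k:=0$ and $s:=1$.

*Step 1.* Put $\Gamma=\Gamma_s$ and $\delta=\Gamma^{-3}$. If $r(x^k)>\Gamma^{-2}$, make a *safeguard step*: compute the point $a=a_s$ of Lemma 2.3 with $t=\Gamma^2$, let $x^{k+1}$ be its first component, and set $k:=k+1$. In either case, put $\hat x^s=x^k$ and $U=B$, and empty the list of stored triples $(p_i,c_i,h_i)$.

*Step 2.* With $z=z(x^k)$, $r=r(x^k)$ and $u=\operatorname{cen}U$, compute
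$$p=P_K\Big(z-\frac r\delta M^*u\Big),\qquad c=\|p-z\|+r,\qquad h(v)=\langle v,Mp\rangle+\delta c,$$
and
$$\bar h=\max_Uh=\max\{h(v)\mid v\in B,\ h_i(v)\ge0\text{ for all stored }i\}. \tag{3.1}$$
If $\bar h>\Gamma^{-2}r$, go to Step 4.

*Step 3 (serious step).* Let $\lambda_i\ge0$ be Lagrange multipliers of the constraints $h_i\ge0$ in (3.1). Let $x^{k+1}$ be the first component of
$$\frac{p+\sum_i\lambda_ip_i}{1+\sum_i\lambda_i},$$
and set $k:=k+1$. If the stage has now made $m\log\Gamma$ serious steps, go to Step 5. Otherwise go to Step 2.

*Step 4.* If $h(u)\le\bar h/(10m)$, make a *null step*: store $(p,c,h)$, set $U:=U\cap\{h\ge0\}$ and go to Step 2. Otherwise the stage is *interrupted* at $x^k$; go to Step 5.

*Step 5.* Set $s:=s+1$ and go to Step 1.

The multipliers exist because $h_i(0)=\delta c_i>0$, which is Slater's condition. All iterates lie in $C$.

We write $x[N]$ for the current iterate after $N$ calls. If the algorithm stops, we continue the sequence with the solution found. The convergence statements are then trivial, so their proofs assume that it does not stop.

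**Lemma 3.2** *The first $s$ stages use at most $200m\log\Gamma_s$ calls.*

*Proof* In Step 2 we have $\|Mp\|\le r+\sqrt2\|p-z\|\le2c$. Hence $U$ always contains $(\delta/2)B$. By Lemma 2.2 and $0.95^{14}<1/2$, a stage has at most
$$14m\log(2/\delta)\le49m\log\Gamma$$
null steps. Step 2 is executed at most $m\log\Gamma$ other times. The safeguard needs at most $40m\log\Gamma$ calls, and the points $z(x^k)$ need at most $m\log\Gamma+2$. So a stage uses at most $100m\log\Gamma$ calls. Finally, $\sum_{i\le s}\log\Gamma_i\le2\log\Gamma_s$. □

**Lemma 3.3** *Each serious step of stage $s$ satisfies $r(x^{k+1})\le\Gamma_s^{-2}r(x^k)$. The lengths of these steps sum to at most $2\Gamma_sr(\hat x^s)$.*

*Proof* Lagrange duality in (3.1) gives
$$\Big\|Mp+\sum\lambda_iMp_i\Big\|+\delta\Big(c+\sum\lambda_ic_i\Big)=\bar h\le\Gamma^{-2}r.$$
Together with (2.1), this proves the first assertion. It also gives
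$$c+\sum\lambda_ic_i\le\Gamma r. \tag{3.2}$$

Denote the iterates of the stage by $x_0=\hat x^s,x_1,\dots$, and put $r_j=r(x_j)$. We show by induction that
$$\|x_{j+1}-x_j\|\le\Gamma(2\Gamma)^jr_j. \tag{3.3}$$
Suppose this holds for all smaller indices. The residuals decrease, so for $l\le j$,
$$\|x_l-x_j\|\le\Gamma r_l\sum_{i<j}(2\Gamma)^i\le(2\Gamma)^jr_l.$$
If a pair $(p',c')$ was computed in Step 2 at $x_l$, then the distance from the first component of $p'$ to $x_j$ is at most
$$\|p'-z(x_l)\|+(2\Gamma)^jr_l\le(2\Gamma)^jc'.$$
Taking the convex combination of Step 3 and using (3.2), we obtain (3.3).

Since $r_j\le\Gamma^{-2j}r_0$, the lengths sum to at most $\Gamma r_0\sum_{j\ge0}(2/\Gamma)^j\le2\Gamma r_0$. □

**Theorem 3.4** *If $\arg\min_Cf\ne\emptyset$, then $\{x^k\}$ converges in norm to a point of $\arg\min_Cf$. In particular, it converges to a solution if $S\ne\emptyset$.*

*Proof* Let $\bar r=\min_Cr$. The set $Z$ of minimizers of $\|Mz\|$ on $K$ is closed and convex, and equals $\{z(x)\mid x\in\arg\min_Cf\}$. Let $\bar z=P_Z(z^0)$ and $R=\|\bar z-z^0\|$. At every safeguard step, Lemma 2.3 gives
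$$\tfrac12\|a_s-z^0\|^2+\Gamma_s^2(\|Ma_s\|-\bar r)\le\tfrac12R^2+\Gamma_s^{-2}. \tag{3.4}$$

We first show that the lengths of all serious steps are summable. If $\bar r=0$, then (3.4) and the test in Step 1 give
$$r(\hat x^s)\le(1+R^2)\Gamma_s^{-2}\quad\text{for all }s, \tag{3.5}$$
and Lemma 3.3 applies. If $\bar r>0$, the residuals are bounded by (3.4) and Lemma 3.3. A serious step requires $\bar r\le\Gamma_s^{-2}r(x^k)$, so there are only finitely many.

Suppose there are finitely many safeguard steps. Then $\{x^k\}$ is a Cauchy sequence and $r(\hat x^s)\le\Gamma_s^{-2}$ for large $s$. Its limit lies in $S$.

Suppose there are infinitely many. By (3.4), $\|Ma_s\|\to\bar r$ and $\limsup\|a_s-z^0\|\le R$. Every weak cluster point of $\{a_s\}$ therefore lies in $Z$ and within distance $R$ of $z^0$, so it equals $\bar z$. Weak convergence and the bound on the norms give $a_s\to\bar z$ in norm. Since the serious steps are summable, $x^k$ converges to the first component of $\bar z$. □

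## 4 Convergence rate analysis

In this section $S\ne\emptyset$ and $x^*=\lim x^k$. The main observation is that a stage can be interrupted only at a badly conditioned point.

**Lemma 4.1** *If stage $s$ is interrupted at $x$, then*
$$\Gamma_s<30m\Big(\frac{\operatorname{dist}(x,S)}{r(x)}\Big)^2.$$

*Proof* Use the notation of Step 2. Put $\chi=\operatorname{dist}(x,S)/r\ge1$, $\tilde z=z(P_S(x))$ and $\ell=\|p-z\|$. Then $\tilde z\in K$, $M\tilde z=0$ and $\|z-\tilde z\|\le\sqrt2\chi r$. The variational inequality for the projection $p$ gives
$$\frac r\delta\langle u,Mp\rangle\le\langle z-p,p-\tilde z\rangle\le\sqrt2\chi r\ell-\ell^2.$$
Maximizing over $\ell$, we get
$$h(u)\le\frac\delta r\Big((\sqrt2\chi+1)r\ell-\ell^2+r^2\Big)\le\delta r\Big(\frac{(\sqrt2\chi+1)^2}4+1\Big)\le3\delta r\chi^2.$$
At an interruption, $h(u)>\bar h/(10m)>\Gamma\delta r/(10m)$. The two inequalities prove the lemma. □

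**Theorem 4.2** *Let $S\ne\emptyset$. The following statements hold for Algorithm 3.1.*

(1) *If $(E_\gamma)$ holds at $x^*$ for some $\gamma\in[11/12,1)$, then*
$$\limsup_{N\to\infty}\|x[N]-x^*\|^{1/N}\le2^{-1/(2400m(1-\gamma))}.$$

(2) *If $(E_\gamma)$ holds at $x^*$ for every $\gamma<1$, then $\|x[N]-x^*\|^{1/N}\to0$.*

(3) *If $(E_1)$ holds at $x^*$, then also $\operatorname{dist}(x^{k+1},S)=o(\operatorname{dist}(x^k,S))$. For large $k$, the first $k$ iterations use at most $400k$ calls.*

*Proof* (1) Put $\nu=1/(6(1-\gamma))\ge2$ and let $s$ be large. If stage $s$ is interrupted at $x$, then Lemma 4.1 and $(E_\gamma)$ give
$$r(x)^{1-\gamma}\le\kappa(30m/\Gamma_s)^{1/2}\le\Gamma_s^{-1/3},$$
so $r(x)\le\Gamma_s^{-2\nu}$. If it is not interrupted, then by (3.5) and Lemma 3.3 its last iterate $x$ satisfies
$$r(x)\le(1+R^2)\Gamma_s^{-2m\log\Gamma_s}\le\Gamma_s^{-2\nu}.$$

Since $\Gamma_s^{-2\nu}=\Gamma_{s+1}^{-\nu}\le\Gamma_{s+1}^{-2}$, late stages have no safeguard step and satisfy $r(\hat x^s)\le\Gamma_s^{-\nu}$. If the $N$th call belongs to such a stage $s$, Lemmas 3.3 and 3.2 yield
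$$\|x[N]-x^*\|\le\sum_{i\ge s}2\Gamma_i^{1-\nu}\le4\Gamma_s^{-\nu/2}\le4\cdot2^{-\nu N/(400m)}.$$

(2) Let $\gamma\uparrow1$ in (1).

(3) Condition $(E_1)$ implies $(E_{11/12})$, so late stages have no safeguard step. By Lemma 4.1 they are not interrupted either. In such a stage $s$,
$$\operatorname{dist}(x^{k+1},S)\le\kappa r(x^{k+1})\le\kappa\Gamma_s^{-2}\operatorname{dist}(x^k,S).$$
If $x^k$ is produced in a late stage $s$, then $k\ge m\log\Gamma_{s-1}=\frac12m\log\Gamma_s$. Lemma 3.2 now gives the bound on the calls. □

We next compare this theorem with [4, Theorem 4.5]. There $\mathcal H=\mathbb R^n$, and the Newton projection method generates an infinite sequence $y^k\to x^*$ with matrices $V_k\in\partial P_Q(Ay^k)$. Put
$$g=\nabla f,\qquad e(x)=x-P_C(x-g(x)),\qquad t_k=\|e(y^k)\|^\tau>0,$$
where $\tau\in(0,1)$ is fixed. Assumptions (A2)–(A4) of [4] read as follows.

(A2) $V_k\to V_*\in\partial P_Q(Ax^*)$.

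(A3) $\displaystyle\sup_{0<\|v\|\le t_k}\|P_Q(Ay^k+v)-P_Q(Ay^k)-V_kv\|/\|v\|\to0$.

(A4) $P_Q(Ay^k)-P_Q(Ax^*)-V_kA(y^k-x^*)=o(\|y^k-x^*\|)$.

Let $G_*=A^T(I-V_*)A$. A solution $x^*$ is *regular* if, for small $\omega$, the variational inequality on $C$ with mapping $\omega+G_*(\cdot-x^*)$ has a unique solution near $x^*$, and this solution is Lipschitz in $\omega$.

**Proposition 4.3** *If $x^*\in S$ is regular and (A2)–(A4) hold, then $Ax^*\in\operatorname{ri}Q$, $S=\{x^*\}$, and $(E_1)$ holds at $x^*$.*

*Proof* The point $x-e(x)$ solves the above variational inequality for
$$\omega=g(x)-e(x)-G_*(x-e(x)-x^*).$$
Hence regularity gives a constant $L$ such that, for $x$ near $x^*$,
$$\|x-x^*\|\le L\big(\|e(x)\|+\|g(x)-G_*(x-x^*)\|\big). \tag{4.1}$$
By (A2) and (A4), the last term is $o(\|y^k-x^*\|)$ at $x=y^k$. So $\|y^k-x^*\|=O(\|e(y^k)\|)=o(t_k)$. From (A2), (A3) and nonexpansiveness, we obtain
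$$t_k^{-1}\big(P_Q(Ax^*+t_kv)-Ax^*\big)\to V_*v\qquad(v\in B).$$

At a point of $Q$, the directional derivative of $P_Q$ is the projection onto the tangent cone [18]. This projection therefore equals $V_*$, so the tangent cone at $Ax^*$ is a subspace. It follows that $Ax^*\in\operatorname{ri}Q$ and that $P_Q$ is affine near $Ax^*$, with derivative $V_*$.

The last term of (4.1) thus vanishes near $x^*$. For $x\in C$ we have $\|e(x)\|\le\|g(x)\|\le r(x)$, and so $\|x-x^*\|\le Lr(x)$ near $x^*$. As $S$ is convex, $S=\{x^*\}$. □

*Remark 4.4* By Proposition 4.3 and Theorem 4.2(3), Algorithm 3.1 converges Q-superlinearly on every solvable SFP covered by [4, Theorem 4.5].

Theorem 4.2(2) goes beyond $(E_1)$. For an example from [9], let $C$ be the exponential cone
$$\operatorname{cl}\{x\in\mathbb R^3\mid x_2,x_3>0,\ x_1\le x_2\ln(x_3/x_2)\},$$
with $Ax=x_2$ and $Q=\{0\}$. Then $S=\{x_1\le0,\ x_2=0,\ x_3\ge0\}$. On bounded subsets of $C$, we have $\operatorname{dist}(x,S)=O(x_2\ln(1/x_2))$ as $x_2\downarrow0$. Hence $(E_\gamma)$ holds at every solution for every $\gamma<1$. The points $(t\ln(1/t),t,1)$ show that $(E_1)$ fails at $(0,0,1)$.

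We finally give a bound that needs no regularity. Suppose $\operatorname{dist}(x^0,S)\le1$. For $\varepsilon\in(0,1)$, let $\kappa(\varepsilon)$ be the least $\kappa\ge1$ such that
$$\operatorname{dist}(x,S)\le\kappa\max\{r(x),\varepsilon\}\quad\text{for all }x\in C\text{ with }\|x-x^0\|\le4.$$
This number always exists, and $\kappa(\varepsilon)\le5/\varepsilon$.

**Theorem 4.5** *Let $\operatorname{dist}(x^0,S)\le1$. For every $\varepsilon\in(0,1)$, Algorithm 3.1 produces an iterate with $r(x^k)\le\varepsilon$ within*
$$400\Big(m\log\big(30m\kappa(\varepsilon)^2\big)+\sqrt{m\log(1/\varepsilon)}\Big)$$
*calls.*

*Proof* Here $R\le\sqrt2$, so (3.4) gives $\|a_s-z^0\|\le2$. By (3.5) and Lemma 3.3, the serious steps have total length at most $6\sum_s\Gamma_s^{-1}<2$. Hence $\|x^k-x^0\|\le4$ as long as the algorithm has not stopped.

Put
$$L=\max\Big\{\log(30m\kappa(\varepsilon)^2),\ \sqrt{\log(1/\varepsilon)/m}\Big\},$$
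and let $s$ be the first stage with $\log\Gamma_s\ge L$. Then $\log\Gamma_s\le2L$.

Suppose all iterates up to the end of this stage have residual greater than $\varepsilon$. By Lemma 4.1, the stage is not interrupted. Its last residual is therefore at most
$$3\Gamma_s^{-2}\,\Gamma_s^{-2m\log\Gamma_s}\le2^{-mL^2}\le\varepsilon,$$
a contradiction. By Lemma 3.2, at most $400mL$ calls have been used. □

## 5 Lower bounds

A *local method* knows $A$ and $C$. At each call it chooses a point $y\in\mathbb R^m$ and learns the germ of $P_Q$ at $y$. This includes $P_Q(y)$, the whole generalized Jacobian $\partial P_Q(y)$, and all higher derivatives that exist. After $N$ calls it reports a point $x[N]\in C$. Its choices may depend measurably on a random seed. Algorithm 3.1 is a local method.

Let $m\ge3$ and $d=m-2$, and write points of $\mathbb R^m$ as $(\xi,\eta,\zeta)\in\mathbb R^d\times\mathbb R\times\mathbb R$. We take
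$$C=\mathbb R,\qquad Ax=(0,x,0),$$
and construct $Q$ from a sequence of signs $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$.

*Parameters.* For $\beta\in[0,1/2]$ and $k\ge0$, put
$$\mu_k=\frac{4^{-k/d}}{4d^2},\qquad\beta_k=\beta+\sum_{j\ge k}\mu_j,\qquad q_k=\frac{\mu_{k+1}}{200d^2\beta_k}.$$
Since $1-4^{-1/d}\ge1/(2d)$, we have $\mu_k\le\beta_k\le\beta+2d\mu_k\le1$. Choose positive numbers $\varepsilon_k$ with
$$\varepsilon_0\le\beta_0,\qquad\varepsilon_{k+1}\le q_k\varepsilon_k. \tag{5.1}$$
Then $\alpha_k=\varepsilon_k/\beta_k$ and $\rho_k=2\varepsilon_k/\mu_k$ satisfy
$$\varepsilon_k\le\alpha_k\le\frac{\rho_k}2,\qquad\rho_{k+1}\le\frac{\alpha_k}{100d^2},\qquad\alpha_{k+1}\le\frac{\alpha_k}{200}. \tag{5.2}$$

*Centers.* Put $c_0=0$ and $c_k=c_{k-1}+\sigma_k\alpha_{k-1}/2$. Then $c_\infty=\lim c_k$ exists, and $|c_j-c_k|\le0.51\alpha_k$ for $k<j\le\infty$.

*Boxes.* Put $D_0=[-1/d,1/d]^d$. For $k\ge1$, let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and let $\bar u_k$ be the midpoint of the $i(k)$th side of $D_{k-1}$. Take the half of $D_{k-1}$ on which $\sigma_k(u_{i(k)}-\bar u_k)\ge0$. Shrink it about its center by the factor $2^{-1/d}$, and call the result $D_k$.

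The half-widths of $D_k$ are at most $2\cdot4^{-k/d}/d$. Those of the half chosen from $D_k$ are at least $4^{-k/d}/(2d)$. As $1-2^{-1/d}\ge1/(2d)$, we get
$$D_{k+1}+\mu_kB\subseteq D_k\subseteq B,\qquad\operatorname{diam}D_k\le16d^2\mu_k. \tag{5.3}$$

*The set $Q$.* With $b=(1/d,\dots,1/d)\in\mathbb R^d$, define
$$G_k(\xi,\eta)=\max_{u\in D_k}\langle u,\xi\rangle+\beta_k|\eta-\langle b,\xi\rangle-c_k|-\varepsilon_k,$$
$$Q_k=\bigcap_{j\le k}\operatorname{epi}G_j,\qquad Q=\bigcap_{j\ge0}\operatorname{epi}G_j.$$
For $k\ge1$, let
$$\Lambda_k(\xi,\eta,\zeta)=\xi_{i(k)}+(\eta-c_{k-1})/d+\bar u_k\zeta.$$
The set $Q_k$ depends only on $\sigma_1,\dots,\sigma_k$. The affine function $\Lambda_k$ is 2-Lipschitz and depends only on $\sigma_1,\dots,\sigma_{k-1}$.

**Lemma 5.1** *This SFP has the following properties.*

(i) *$S=\{c_\infty\}$, $|c_\infty|\le1$, and $|x-c_\infty|\le(4r(x)+2\varepsilon_k)/\beta_k$ for all $x$ and $k$.*

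(ii) *If $\sigma_k\Lambda_k(y)\le0$, then $P_Q=P_{Q_k}$ near $y$.*

(iii) *If $\sigma_k\Lambda_k(Ax)\le0$, then $r(x)>\varepsilon_k/4$.*

*Proof* (i) We have $|c_\infty|\le\alpha_0\le1$. Also $G_k(0,c_\infty)<0$ for all $k$, so $c_\infty\in S$.

Let $(\xi,\eta,\zeta)=P_Q(Ax)$ and $r=r(x)$. Then $\|\xi\|$, $|\eta-x|$ and $|\zeta|$ are at most $r$. From $G_k(\xi,\eta)\le\zeta$ we get
$$\beta_k|\eta-\langle b,\xi\rangle-c_k|\le2r+\varepsilon_k. \tag{5.4}$$
Thus $|x-c_\infty|\le2r+(2r+\varepsilon_k)/\beta_k+0.51\alpha_k$, which gives the estimate. Taking $r=0$ and $k\to\infty$ shows that $S=\{c_\infty\}$.

(ii) Put $\Delta_k=\|\xi\|+|\eta-\langle b,\xi\rangle-c_k|$, and consider the closed set
$$W_k=\{(\xi,\eta,\zeta)\in Q_k\mid\Delta_k\le\rho_k,\ \zeta\le G_k(\xi,\eta)+2\varepsilon_k\}.$$
For $j>k$, (5.3) and $\beta_j\le\beta_k-\mu_k$ give $G_j\le G_k-\mu_k\Delta_k+2\varepsilon_k$. Hence
$$Q_k\setminus W_k\subseteq Q\subseteq Q_k. \tag{5.5}$$

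Let $q=(\xi,\eta,\zeta)\in W_k$. Then $\|\xi\|$, $|\eta-c_k|$ and $|G_k(\xi,\eta)+\varepsilon_k|$ are at most $\rho_k$, and so $|\zeta|\le2\rho_k$. By (5.2),
$$\sigma_k\Lambda_k(q)\ge\frac{\alpha_{k-1}}{2d}-4\rho_k\ge\rho_k. \tag{5.6}$$
For $j<k$, (5.2) and (5.3) also give, at $(\xi,\eta)$,
$$G_j-G_k\le\beta_j\big(16d^2\rho_k+0.51\alpha_j-\alpha_j+\alpha_k\big)<0.$$
Thus $Q_k$ coincides with $\operatorname{epi}G_k$ near $q$. Every normal to $Q_k$ at $q$ therefore has the form $t(u-\lambda b,\lambda,-1)$, with $t\ge0$, $u\in D_k$ and $|\lambda|\le\beta_k$. If $P_{Q_k}(y)=q$, the terms in $\lambda$ cancel in $\Lambda_k(y)$, and
$$\sigma_k\Lambda_k(y)=\sigma_k\Lambda_k(q)+t\sigma_k(u_{i(k)}-\bar u_k)>0.$$

Consequently, $\sigma_k\Lambda_k(y)\le0$ implies $P_{Q_k}(y)\notin W_k$. By continuity, $P_{Q_k}(y')\notin W_k$ for all $y'$ near $y$. Now (5.5) gives $P_Q(y')=P_{Q_k}(y')$.

(iii) Suppose $r(x)\le\varepsilon_k/4$, and let $q=(\xi,\eta,\zeta)=P_Q(Ax)$. By (5.4), $\Delta_k\le\varepsilon_k/4+3\alpha_k/2\le\rho_k$. Moreover, $\zeta\le\varepsilon_k-\|\xi\|\le G_k(\xi,\eta)+2\varepsilon_k$. So $q\in W_k$, and (5.6) gives $\sigma_k\Lambda_k(Ax)\ge\rho_k-2r(x)>0$. □

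Now draw the signs uniformly, independently of each other and of the seed, and run a local method. List its reported points and its queries alternately as $y_1,y_2,\dots$, so that $y_{2N+1}=Ax[N]$. Put $k_0=0$, and let $k_j$ be the first $k>k_{j-1}$ with
$$\sigma_k=-\operatorname{sgn}\Lambda_k(y_j),\qquad\text{where }\operatorname{sgn}0=1.$$

By Lemma 5.1(ii) and induction, $y_j$ is determined by the seed and $\sigma_1,\dots,\sigma_{k_{j-1}}$. Each trial in the definition of $k_j$ therefore succeeds with conditional probability $1/2$. Hence the increments $k_j-k_{j-1}$ are independent geometric variables with mean 2. By Lemma 5.1(iii),
$$r(x[N])>\varepsilon_{k_{2N+1}}/4. \tag{5.7}$$

Call $\varphi:(0,1]\to(0,\infty)$ an *error bound function* if $\varphi(t)/t$ is nonincreasing. An SFP *admits* $\varphi$ if $S\ne\emptyset$ and every solution has a neighborhood in which $\operatorname{dist}(x,S)\le\varphi(r(x))$ for all $x\in C\setminus S$.

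**Theorem 5.2** *Let $m\ge3$ and let $\varphi$ be an error bound function. The following are equivalent.*

(1) *For every $\gamma<1$, we have $\varphi(t)\le t^\gamma$ for all small $t$.*

(2) *On every SFP admitting $\varphi$, Algorithm 3.1 satisfies $\|x[N]-x^*\|^{1/N}\to0$.*

(3) *There is a local method which, on every SFP admitting $\varphi$, satisfies $r(x[N])^{1/N}\to0$ with positive probability.*

*Proof* Theorem 4.2(2) shows that (1) implies (2). Since $r(x)\le\|x-x^*\|$, (2) implies (3).

Suppose (1) fails. Then there are $\theta>0$ and $t_j\downarrow0$ with $\varphi(t_j)/t_j\ge t_j^{-\theta}$. Take $\beta=0$, so that $\beta_k=\beta_04^{-k/d}$ and $q_k=q_0$. Define
$$\tau_k=\tfrac12\sup\{t\in(0,1]\mid\varphi(t)/t\ge6/\beta_{k+1}\},\qquad\varepsilon_k=\beta_0q_0^k\tau_k.$$
The numbers $\tau_k$ are positive, nonincreasing and less than 1. So (5.1) holds, and $\varepsilon_k\le\tau_k$. If $\varepsilon_{k+1}\le r(x)\le\varepsilon_k$, Lemma 5.1(i) gives
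$$|x-c_\infty|\le6r(x)/\beta_{k+1}\le\varphi(r(x)).$$
Thus the SFP admits $\varphi$ for every choice of signs.

For large $j$, let $k$ be the largest index with $6/\beta_{k+1}\le t_j^{-\theta}$. Then
$$\tau_k\ge t_j/2\ge\tfrac12(\beta_{k+2}/6)^{1/\theta}.$$
Hence there is a constant $L>0$ such that $\varepsilon_k\ge2^{-Lk}$ for infinitely many $k$.

Consider any local method. By the strong law of large numbers, almost surely $k_{2N+1}\le5N$ for all large $N$. For the above indices $k$, take $N=\lfloor k/5\rfloor$ in (5.7). This shows that, almost surely,
$$\limsup_{N\to\infty}r(x[N])^{1/N}\ge2^{-5L}.$$
By Fubini's theorem, there is a fixed sign sequence for which this holds for almost every seed. So (3) fails. □

**Theorem 5.3** *Let $m\ge3$, $\kappa\ge8$ and $\varepsilon\in(0,1)$. Consider the problems with $C=\mathbb R$, $\|A\|=1$, and a solution $x^*\in[-1,1]$ such that $|x-x^*|\le\kappa r(x)$ for all $x$. If a local method achieves $r(x[N])\le\varepsilon$ with probability at least $2/3$ on each of them, then*
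$$N+1\ge L_0\min\Big\{\frac{\log(1/\varepsilon)}{\log m},\ m\log\kappa+\sqrt{m\log(1/\varepsilon)}\Big\},$$
*where $L_0>0$ is an absolute constant.*

*Proof* Take $\beta=4/\kappa$ and equality in (5.1). Letting $k\to\infty$ in Lemma 5.1(i) shows that the constructed problems belong to the stated class.

Put $T=4(2N+1)$. By Markov's inequality, $k_{2N+1}\le T$ with probability at least $1/2$. This event meets the event $r(x[N])\le\varepsilon$, so (5.7) gives $\varepsilon>\varepsilon_T/4$.

We have $\varepsilon_0\ge1/(4d^2)$ and
$$1/q_k\le800d^2(\beta/\mu_k+2d)\le14400\,d^4\max\{1,4^{k/d}/\kappa\}.$$
Summing the logarithms over $k<T$ gives, with an absolute constant $L_1$,
$$\log(1/\varepsilon)\le L_1T\log m+\frac1d\Big(T-\frac d2\log\kappa\Big)_+^2.$$
One of the two terms is at least $\frac12\log(1/\varepsilon)$. Hence
$$T\ge\frac{\log(1/\varepsilon)}{2L_1\log m}\qquad\text{or}\qquad T\ge\frac d2\log\kappa+\sqrt{\frac d2\log(1/\varepsilon)}.$$
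Since $d\ge m/3$, the theorem follows. □

**Corollary 5.4** *Let $m\ge3$, $\kappa\ge8$ and $\log(1/\varepsilon)\ge m\log m\cdot\log(m\kappa)$. On the problems with $\|A\|\le1$, $\operatorname{dist}(x^0,S)\le1$ and $\kappa(\varepsilon)\le\kappa$, the optimal worst-case number of calls needed by a local method to reach the residual $\varepsilon$ is*
$$\Theta\big(m\log\kappa+\sqrt{m\log(1/\varepsilon)}\big),$$
*with absolute constants. Algorithm 3.1 attains this order.*

*Proof* The condition on $\varepsilon$ gives
$$m\log m\le\sqrt{m\log(1/\varepsilon)}\le\frac{\log(1/\varepsilon)}{\log m},\qquad m\log\kappa\le\frac{\log(1/\varepsilon)}{\log m}.$$
Apply Theorem 4.5, and Theorem 5.3 with $x^0=0$. □

## 6 Concluding remarks

For solvable problems with $m\ge3$ and arbitrary closed convex sets, an error bound function permits superlinear convergence exactly when it is eventually below every power $t^\gamma$ with $\gamma<1$. A Lipschitz error bound is therefore not necessary, and no single Hölder exponent below one is sufficient. Generalized Jacobians and randomization change neither this threshold nor the order in Corollary 5.4.

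We have counted projections only. The centers and the problems (3.1) require additional work, and the constants have not been optimized or tested numerically. We have also not determined the exact dependence on $m$ at accuracies coarser than those of Corollary 5.4.
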